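\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Id{\mathrm{Id}}

\title{Approximate Separation in the Design and Scheduling of Linear Sensors: Leveraging Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fusion center that tracks a linear time-varying system from $K$ scalar linear measurements per time step. Under Gaussian noise, nothing is lost by planning the measurements in advance and using the Kalman filter. Under other laws, one can gain by reacting to earlier readings and filtering nonlinearly. We bound this gain when the initial state and the process noise vectors are independent and log-concave. Our open-loop schedules use noiseless measurements in directions of their own choice. For every closed-loop policy, every estimator and every $\epsilon\in(0,1]$, there is a randomized open-loop schedule with at most $CK/\epsilon^3$ measurements at each step whose expected Kalman error covariance is at most $1+\epsilon$ times the error matrix of the policy. This holds in the positive semidefinite order and at all times. Here $C$ is a large absolute constant, and no assumption is made on stability, conditioning, the state dimension $m$, or the length of the horizon. If measurements carry a fixed price instead, open-loop Kalman filtering is within a factor of six of the optimal total cost. We also give an algorithm that uses only the dynamics and the covariances, takes $O(K\log(2+m/K))$ measurements per step, and attains at most twice the optimal closed-loop mean-square error for budget $K$.
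\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{fusion} center with limited bandwidth can receive only a few measurements of a high-dimensional process at each time step. Standard methods for choosing them include convex relaxation \cite{joshi}, greedy selection \cite{shamaiah} and stochastic scheduling \cite{gupta}. Hashemi, Ghasemi, Vikalo and Topcu \cite{hashemi} used weak submodularity to analyze a randomized greedy rule for the mean-square error (MSE) of the Kalman filter. See \cite{mussmann,ballotta} for recent developments.

All of these methods optimize a function of covariance matrices and ignore the values that the sensors report. The justification is a separation principle that goes back to Meier, Peschon and Dressler \cite{meier}. In a linear Gaussian model the posterior covariance does not depend on the readings, so the best schedule can be fixed in advance. If the noise is not Gaussian, the posterior covariance depends on the data and the optimal filter is generally nonlinear. Scheduling then becomes a partially observed control problem over probability measures \cite{hero}. A guarantee relative to the best Kalman schedule no longer says how far one is from the best possible tracker.

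Known comparisons cover other settings. The posterior Cram\'er--Rao bound \cite{tichavsky} requires finite Fisher information, which a uniform law lacks. For static problems, adaptivity is known not to help under Gaussian and related priors \cite{wasilkowski}, and to help little in the worst case for sparse vectors in noise \cite{arias}. Foucart and Paouris \cite{foucart} showed that linear recovery of a linear functional is near-optimal in a worst-case model with log-concave observation errors. We know of no earlier bound on the joint value of feedback and nonlinear filtering that holds for general log-concave process noise and is free of the dimension, the horizon and the dynamics.

In this paper we prove such a bound for linear systems whose initial state and process noise vectors are independent and log-concave. This class includes Gaussian laws, products of Laplace or exponential laws, and the uniform law on any convex body. The open-loop schedules in our results take noiseless measurements in freely chosen directions.
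\begin{itemize}
\item Our main result is Theorem~\ref{thm:main}. Any closed-loop policy with $K$ measurements per step, combined with any estimator, is matched within a factor $1+\epsilon$ by a randomized open-loop Kalman schedule that never takes more than $CK/\epsilon^3$ measurements in a step. The comparison holds in expectation for every time and every direction of the state, including for unstable systems.
\item If only the expected total number of measurements is counted, the constants are small. With a fixed price per measurement, open-loop Kalman filtering is within a factor of six of optimal (Theorem~\ref{thm:total} and Corollary~\ref{cor:price}).
\item For a given weighted MSE, a deterministic schedule can be computed by singular value decompositions, at the cost of a further logarithmic factor in the budget (Theorem~\ref{thm:alg}).
\end{itemize}

The main outside ingredient is Letwin's variance inequality for quadratic forms \cite{letwin}, which is closely related to the work of Chen and Klartag \cite{chen}. The resulting third-moment bound has been applied to the slicing and Kannan--Lov\'asz--Simonovits problems \cite{klnote,bkl}. We combine it with Eldan's stochastic localization \cite{eldan} to control the effect of one measurement. The remaining difficulty is timing: nonlinear information can build up slowly and then matter in many directions at once, while the budget binds at every step. We handle this with two constructions on trees of time intervals. They borrow the stopping-time and almost-orthogonality arguments of harmonic analysis \cite{stein}.

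Section~\ref{sec:sys} sets up the model. Section~\ref{sec:total} treats a total budget and Section~\ref{sec:step} a per-step budget. Section~\ref{sec:ex} gives examples on the role of the assumptions, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} For integers $s\le t$, the interval $(s,t]$ is $\{s+1,\dots,t\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The orthogonal projection onto a subspace $E$ is $\Pi_E$. Orthogonality is Euclidean unless stated otherwise. We put $\psi(z)=z-1-\log z\ge0$.

\section{System Model and Problem Formulation}\label{sec:sys}

\subsection{Motivating example: Tracking under bounded disturbances}
Consider a linear version of the multi-object tracking task of \cite{hashemi}. The state lists the positions of many objects, and their joint displacement in one step is uniform on a convex set of admissible moves. A control unit receives $K$ linear measurements per step. A reading near the edge of its range may confine the displacement to a small corner of the set, and so reduce the uncertainty about objects that were not measured. A Bayesian tracker can notice this and redirect its next measurements. We ask how much extra bandwidth a preplanned Kalman tracker needs in order to do as well.

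\subsection{System model}
Let
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+w_k,\qquad k=1,\dots,T-1,
\end{equation}
where $x_k\in\R^m$ and the matrices $A_k$ are arbitrary. A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. It is \emph{isotropic} if it has zero mean and identity covariance. Outside Section~\ref{sec:ex}, we assume that $x_1,w_1,\dots,w_{T-1}$ are independent, centered and log-concave. Their covariances $\Sigma_x,Q_1,\dots,Q_{T-1}$ may be singular.

\begin{definition}
At step $k$, a \emph{closed-loop policy} chooses up to $m$ vectors $h\in\R^m$, one after another, and observes $h^\top x_k$ for each. Each choice, and the decision to stop, may depend on all earlier readings and on an independent random seed. An \emph{estimator} $\hat x_k$ is any square-integrable function of the seed and the readings through step $k$. Its \emph{error matrix} is $M_k=\E[(x_k-\hat x_k)(x_k-\hat x_k)^\top]$.
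\end{definition}

\begin{definition}
An \emph{open-loop schedule} is a sequence of matrices $H_1,\dots,H_T$ with $m$ columns, each row counting as one measurement. It is \emph{randomized} if it is drawn independently of the system. We write $P_{k|k}$ for the error covariance of the Kalman filter, that is, of the best linear estimate of $x_k$ from $H_1x_1,\dots,H_kx_k$, given the schedule.
\end{definition}

Fix weights $W_k\succeq0$. For an integer $K\ge1$, let
\[
J_{\rm cl}(K)=\inf\sum_{k=1}^T\Tr(W_kM_k),\qquad
J_{\rm ol}(K)=\inf\sum_{k=1}^T\Tr(W_kP_{k|k}).
\]
The first infimum is over closed-loop policies and estimators, and the second is over deterministic open-loop schedules. Both allow at most $K$ measurements per step. Clearly $J_{\rm cl}(K)\le J_{\rm ol}(K)$, and $J_{\rm ol}$ depends on the noise only through its covariances. We seek a converse.

\textit{Remark 1:} Selecting $K$ of $n$ given sensors with independent measurement noise, as in \cite{hashemi}, is a special case of a closed-loop policy. The policy can generate the sensor noise from its seed, and can skip any vector in the span of those already used in that step. Quantization and packet loss can be simulated in the same way. Our lower bounds on $M_k$ therefore cover all such selection rules.

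\section{Scheduling under a Total Budget via a Spectral Potential}\label{sec:total}
Whiten $x_1,w_1,\dots,w_{T-1}$ on their supports to obtain independent isotropic log-concave vectors $\xi_1,\dots,\xi_T$. Let $\xi=(\xi_1,\dots,\xi_T)$ take values in $\X$. For an interval $I$, let $\X_I$ be the coordinate subspace of the blocks in $I$, and write $\Pi_I$ for $\Pi_{\X_I}$. Then $x_k=G_k\xi$ for a matrix $G_k$ with rows in $\X_{(0,k]}$.

\begin{definition}
A \emph{causal flag} is a sequence of subspaces $\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_T$ with $E_k\subseteq\X_{(0,k]}$.
\end{definition}

A causal flag describes linear measurements of the past noise. These are no more useful than measurements of the current state.

\begin{proposition}\label{p:flag}
For every causal flag there is an open-loop schedule with at most $\dim E_k-\dim E_{k-1}$ measurements at step $k$ such that $P_{k|k}\preceq G_k\Pi_{E_k^\perp}G_k^\top$ for all $k$.
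\end{proposition}
\begin{proof}
See Appendix~\ref{pf:flag}.
\end{proof}

Now fix a policy. Each of its measurements at step $k$ has the form $g^\top\xi$ with $g\in\X_{(0,k]}$. At any moment, let $V$ be the orthogonal complement of the vectors $g$ used so far. By induction, the posterior law of $\xi$ almost surely has a log-concave density on a translate of $V$. Its covariance $\Sigma$ has range $V$.

Write $V_k$ and $\Sigma_k$ for their values at the end of step $k$. On $V_k$ define $\langle u,v\rangle_k=u^\top\Sigma_k^\dagger v$, with norm $\|\cdot\|_k$. Independence of the future noise gives
\begin{equation}\label{eq:future}
\Sigma_k=\Pi_{(0,k]}\Sigma_k\Pi_{(0,k]}+\Pi_{(k,T]},
\end{equation}
and every estimator satisfies
\begin{equation}\label{eq:bayes}
M_k\succeq G_k\E[\Sigma_k]G_k^\top .
\end{equation}
Since $u^\top\Sigma_ku=\max_{v\in V_k}(2u^\top v-\|v\|_k^2)$, for a subspace $F\subseteq V_k$ we have
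\begin{equation}\label{eq:dom}
\|v\|_k^2\le\Lambda\|v\|^2\ \text{ for all }v\in F
\quad\Longrightarrow\quad \Pi_F\preceq\Lambda\Sigma_k .
\end{equation}

Our schedules come from running the policy offline on an independent copy of the system. Any function of such a run is a valid randomized open-loop schedule, even if it looks ahead in the run. We use the following known inequality.

\begin{lemma}[Letwin {\cite[Theorem 1.2]{letwin}}]\label{lem:letwin}
If $X$ is isotropic and log-concave and $M$ is symmetric, then $\Var(X^\top MX)\le8\|M\|_F^2$.
\end{lemma}

From it we deduce that one exact measurement reveals only a bounded amount about all the other directions together.

\begin{lemma}\label{lem:one}
Let $X=(X_1,X')$ be isotropic and log-concave in $\R\times\R^{d-1}$. Then $\E\log\det\Cov(X'\mid X_1)\ge-4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:one}.
\end{proof}

A \emph{list} on an interval $I$ is a finite family of vectors, each carrying a \emph{date} in $I$. The first list below collects the directions in which the posterior of the noise in $I$ has become too concentrated. The second collects the directions in which that noise has become correlated with earlier noise.

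\begin{lemma}\label{lem:lists}
Let $I=(s,t]$ and $\delta\in(0,1)$. Let $N_I$ be the expected number of measurements that the policy takes during $I$. There are lists on $I$, determined by the run of the policy, with the following properties.
\begin{enumerate}
\item[(a)] The list $\mathcal A_I$ has expected size at most $(1+4/\psi(1-\delta))N_I$, and a member with date $d$ lies in $\X_{(s,d]}$. For $k\in I$, let $F_{I,k}$ consist of the vectors of $\X_I$ orthogonal to all members with date at most $k$. Then $F_{I,k}\subseteq V_k$ and
\[
\|v\|_k^2\le\|v\|^2/(1-\delta)\qquad\text{for all }v\in F_{I,k}.
\]
\item[(b)] Let $\delta\le1/2$ and $\eta\in(0,1)$. The list $\mathcal B_I(\eta)$ lies in $\X_{(0,s]}$ and has expected size at most $8N_I/\eta^2$. If $k\in I$ and $u\in V_k\cap\X_{(0,s]}$ is orthogonal to all its members with date at most $k$, then
\[
|\langle u,v\rangle_k|\le\eta\|u\|_k\|v\|_k\qquad\text{for all }v\in F_{I,k}.
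\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:lists}.
\end{proof}

\begin{theorem}\label{thm:total}
Consider \eqref{eq:sys} with independent log-concave initial state and noise. Take any closed-loop policy with $N$ measurements in total in expectation, and any estimator. For every $\delta\in(0,1)$ there is a randomized open-loop schedule with at most $(1+4/\psi(1-\delta))N$ measurements in total in expectation such that
\[
\E P_{k|k}\preceq M_k/(1-\delta),\qquad k=1,\dots,T.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lists}(a) with $I=(0,T]$ to an independent run. Let $E_k$ be the span of the members of $\mathcal A_I$ with date at most $k$. This is a causal flag with $E_k^\perp=F_{I,k}$. By \eqref{eq:dom}, $\Pi_{E_k^\perp}\preceq\Sigma_k/(1-\delta)$. Now apply Proposition~\ref{p:flag}, take expectations and use \eqref{eq:bayes}.
\end{proof}

\begin{corollary}\label{cor:price}
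Let the cost be the weighted MSE plus $\lambda\ge0$ times the expected total number of measurements. Then the optimal cost of deterministic open-loop schedules with Kalman filtering is at most six times the optimal closed-loop cost.
\end{corollary}
\begin{proof}
Take $\delta=4/5$. The error grows by a factor of at most $5$. Since $\psi(1/5)>4/5$, the number of measurements grows by a factor of at most $6$. Some realization of the schedule costs no more than the average.
\end{proof}

\section{Randomized Scheduling under a Per-Step Budget}\label{sec:step}
The schedule of Theorem~\ref{thm:total} may place many measurements in a single step. They cannot simply be postponed, because the error may be weighted heavily at that step. They cannot simply be advanced either, because they involve noise that has not yet entered the system. We therefore split each such measurement into an old part, which can be taken early, and a recent part, which is replaced by a recursive construction.

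\subsection{Trees of time intervals}
A \emph{job} is a vector together with an interval of steps, called its \emph{window}. If the window starts at step $r$, the vector must lie in $\X_{(0,r]}$. The job is \emph{due} at the last step of its window. Suppose that every interval $D$ contains the windows of at most $L|D|$ jobs. By Hall's marriage theorem, each job can then be assigned to a step in its window with at most $\lceil L\rceil$ jobs per step. The spans of the jobs assigned to steps up to $k$ form a causal flag.

A \emph{load} on $I=(s,t]$ is a function $\ell:I\to[0,\infty)$, extended to intervals by summation. A \emph{cut} is an integer $c$ with $s\le c\le t$. It is a \emph{middle} cut if $s+|I|/4\le c\le t-|I|/4$. It is \emph{calm} at level $L$ if $\ell(J)\le L|J|$ for every interval $J\subseteq I$ of the form $(c,c']$ or $(c',c]$.

\begin{definition}\label{def:tree}
A \emph{tree of level $L$} has root $(0,T]$. Each node is an interval $I$ with a load $\ell_I$ such that $\ell_I(I)\le L|I|$. A node with $|I|<16$ is a leaf and \emph{owns} all its steps. Any other node is divided into cells by a set of calm middle cuts that omits at most $|I|/16$ of the middle cuts. It owns the cells of length one, and the other cells are its children.
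\end{definition}

Suppose that each node $I=(s,t]$ also has a list, in which a vector $a$ with date $d$ lies in $\X_{(0,d]}$. This vector generates jobs as follows.
\begin{itemize}
\item If $I$ owns $d$, it generates the \emph{prompt} job $a$ with window $\{d\}$.
\item If $d$ lies in a child $(s',t']$ with $s'>s$, it generates the \emph{early} job $\Pi_{(0,s']}a$ with window $(s',d]$.
\item If $d$ lies in a child $(s',t']$ with $t'<t$, it generates the \emph{late} job $a$ with window $(d-1,t']$.
\end{itemize}

For a step $k$, let $I_0\supset\dots\supset I_p$ be the nodes containing it, so that $I_p$ owns $k$. Write $I_i=(s_i,t_i]$ and $s_{p+1}=k$. The nonempty intervals $(s_i,s_{i+1}]$ partition $(0,k]$. We call them the \emph{blocks at time $k$}, and we say that the block $(s_i,s_{i+1}]$ \emph{belongs to} $I_i$.

\begin{lemma}\label{lem:tree}
For any load $\ell$ on $I$, at most $2\ell(I)/L$ cuts fail to be calm at level $L$. Moreover, every tree of level $L$ has the following properties.
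\begin{enumerate}
\item[(a)] The descendants of $I$ at depth $h$ have total length at most $(3/4)^h|I|$. The nodes contained in any interval $D$ have total length at most $4|D|$.
\item[(b)] Give weight $\ell_I(d)$ to each window generated by date $d$ of node $I$. The windows contained in any interval $D$ have total weight at most $40L|D|$.
\item[(c)] Suppose that the block $(s_i,s_{i+1}]$ at time $k$ belongs to $I_i$, and that $a$ is in the list of $I_i$ with date at most $k$. Then $\Pi_{(0,s_{i+1}]}a$ is a job due by step $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:tree}.
\end{proof}

\subsection{Performance analysis of the proposed schedule}
We use Lemma~\ref{lem:tree} twice. First, a deterministic tree gives a flag whose expected demand is proportional to the length of every time interval.

\begin{proposition}\label{p:smooth}
Suppose that the policy takes at most $K$ measurements in expectation at each step, and let $\delta\in(0,1/2]$. There is a causal flag, determined by the run, such that for all $k$ and all $s<t$,
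\begin{equation}\label{eq:smooth}
\Pi_{E_k^\perp}\preceq\frac{1+20\delta}{1-\delta}\,\Sigma_k,
\qquad
\E\dim\big(\Pi_{(s,t]}E_t\big)\le\frac{24000K}{\delta^2}(t-s).
\end{equation}
\end{proposition}
\begin{proof}
Put $\eta_j=\delta(0.9)^{j-1}$ for $j\ge1$, so that $\sum_j\eta_j=10\delta$.

\emph{Construction.} We build the tree from the root down. For a node $I=(s,t]$, the left endpoints of its ancestors divide $(0,s]$ into nonempty intervals. Call them $B_1(I),B_2(I),\dots$, from latest to earliest. The list of $I$ consists of $\mathcal A_I$ and, if $s>0$, the projections of the members of $\mathcal B_I(\eta_1)$ onto $\X_{B_1(I)}$, with their dates.

Let $\ell_I(d)$ be the expected number of members of this list with date $d$. Since $\psi(1-\delta)\ge\delta^2/2$, Lemma~\ref{lem:lists} gives $\ell_I(I)\le17K|I|/\delta^2$. Set $L=544K/\delta^2$. At most $|I|/16$ cuts are not calm, so we may divide $I$ at all its calm middle cuts. This defines a deterministic tree of level $L$ with random jobs.

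We also create \emph{extra} jobs. For each node $I$, each $j\ge2$ for which $B_j(I)$ exists, and each $a\in\mathcal B_I(\eta_j)$, create the job $\Pi_{B_j(I)}a$ with window $B_{j-1}(I)$. Let $E_k$ be the span of all jobs due by step $k$. This is a causal flag.

\emph{Dimension.} Let $D=(s,t]$. A job due by step $t$ can have a nonzero projection onto $\X_D$ only if its window lies in $D$. By Lemma~\ref{lem:tree}(b), the expected number of such prompt, early and late jobs is at most $40L|D|=21760K|D|/\delta^2$.

The window $B_{j-1}(I)$ of an extra job runs from the left endpoint of some ancestor $J$ of $I$ to a middle cut of $J$. Charge the job to $J$. If $I$ is at depth $h$ below $J$, then $h\ge j-1$, and so $\eta_j\ge\delta(0.9)^h$. Each pair $(I,J)$ arises from at most one $j$. The expected charge to $J$ is therefore at most
\[
\sum_{h\ge1}\Big(\frac34\Big)^h|J|\,\frac{8K}{\delta^2(0.81)^h}=\frac{100K|J|}{\delta^2}.
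\]
If one of these windows lies in $D$, then $J$ starts in $D$ and $|J|\le4|D|$. All such nodes lie in an interval of length $5|D|$, so their total length is at most $20|D|$. Extra jobs thus contribute at most $2000K|D|/\delta^2$. This proves the second inequality in \eqref{eq:smooth}.

\emph{Error.} Fix $k$ and $v\in E_k^\perp$. Let $C_1,\dots,C_q$ be the blocks at time $k$ in chronological order. Let $C_i$ belong to the node $J_i$, and put $v_i=\Pi_{C_i}v$. Note that $B_j(J_i)=C_{i-j}$.

By Lemma~\ref{lem:tree}(c), $v_i$ is orthogonal to all members of $\mathcal A_{J_i}$ with date at most $k$. Hence $v_i\in F_{J_i,k}\subseteq V_k$. Likewise, $v_{i-j}$ is orthogonal to all members of $\mathcal B_{J_i}(\eta_j)$ with date at most $k$. For $j=1$ this follows from Lemma~\ref{lem:tree}(c). For $j\ge2$ it follows from the extra jobs, which are due before $J_i$ starts. Lemma~\ref{lem:lists} now gives
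\[
\Big\|\sum_iv_i\Big\|_k^2
\le\sum_i\|v_i\|_k^2+2\sum_{j\ge1}\eta_j\sum_{i>j}\|v_{i-j}\|_k\|v_i\|_k
\le\frac{1+20\delta}{1-\delta}\sum_i\|v_i\|^2 .
\]
By \eqref{eq:future}, the remaining component $\Pi_{(k,T]}v$ lies in $V_k$ and adds the same amount to $\|v\|_k^2$ as to $\|v\|^2$. The first inequality in \eqref{eq:smooth} follows from \eqref{eq:dom}.
\end{proof}

Second, a random tree turns the expected demand into a hard budget. Wherever one sample of the flag is congested, we switch to a fresh sample for the recent noise. This step does not use log-concavity.

\begin{proposition}\label{p:round}
Let $(E_k)$ be a random causal flag with $\E\dim(\Pi_{(s,t]}E_t)\le K'(t-s)$ for all $s<t$, and let $\gamma\in(0,1/3)$. There is a random causal flag $(\tilde E_k)$ whose dimension never grows by more than $\lceil2560K'/\gamma\rceil$ in one step, such that
\[
\E\|\Pi_{\tilde E_k^\perp}u\|^2\le\frac1{1-3\gamma}\E\|\Pi_{E_k^\perp}u\|^2
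\qquad\text{for all $k$ and all }u\in\X_{(0,k]}.
\]
\end{proposition}
\begin{proof}
\emph{Construction.} Set $L=64K'/\gamma$. On an interval $I=(s,t]$, a sample of the flag gives nested spaces $\Pi_IE_d\subseteq\X_{(s,d]}$ for $d\in I$. Choose a basis adapted to them, and date each basis vector by the step at which it enters. This is a list on $I$. Its load $\ell_I(d)$ is the number of vectors with date $d$, so $\E\ell_I(I)\le K'|I|$.

Call a cut of $I$ \emph{reliable} if it is calm with probability at least $1-\gamma$. Reliability does not depend on the sample. By Lemma~\ref{lem:tree}, at most $2K'|I|/(L\gamma)=|I|/32$ cuts are unreliable. Call a sample \emph{acceptable} for $I$ if $\ell_I(I)\le K'|I|/\gamma$. This has probability at least $1-\gamma$, and an acceptable sample has at most $|I|/32$ cuts that are not calm.

Build the tree from the root down. At each node $I$, draw a fresh sample $E^I$ conditioned on being acceptable, and give $I$ the corresponding list and load. If $|I|\ge16$, divide $I$ at all middle cuts that are both reliable and calm. The result is always a tree of level $L$. By Lemma~\ref{lem:tree}(b) and Hall's theorem, its jobs can be assigned with at most $\lceil40L\rceil$ per step. Let $(\tilde E_k)$ be the resulting flag.

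\emph{Error.} Fix $k$ and $u\in\X_{(0,k]}$. For a node $I$ containing $k$, put $e^I=\Pi_{(E_k^I)^\perp}u$. If a block $B$ at time $k$ belongs to $I$, then Lemma~\ref{lem:tree}(c) gives $\Pi_B(u-e^I)\in\Pi_BE^I_k\subseteq\tilde E_k$. Summing over the blocks,
\begin{equation}\label{eq:split}
\|\Pi_{\tilde E_k^\perp}u\|^2\le\sum_{r=1}^k\|\Pi_{\{r\}}e^{I(r)}\|^2,
\end{equation}
where $I(r)$ is the smallest node containing both $r$ and $k$.

Let $\rho_r=\E\|\Pi_{\{r\}}\Pi_{E_k^\perp}u\|^2$ for an unconditioned sample. It suffices to show that the $r$th term of \eqref{eq:split} has expectation at most $\rho_r/(1-3\gamma)$. We prove this for the construction started at any interval $I$ containing $r$ and $k$, by induction on $|I|$.

For a leaf, conditioning on acceptability gives the bound $\rho_r/(1-\gamma)$. Otherwise, let $S$ be the event that an unconditioned sample is acceptable and leaves $r$ and $k$ in no common child. For $r<k$, the latter means that some cut $c$ with $r\le c<k$ is used. For $r=k$, it means that both cuts $k-1$ and $k$ are used.

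Only reliable middle cuts are ever used. So either $S$ is empty, or $S$ is implied by acceptability together with the calmness of one or two fixed reliable cuts. In the second case $\Pr(S)\ge1-3\gamma$, and the conditional expectation of the term given $S$ is at most $\rho_r/(1-3\gamma)$. If the acceptable sample is not in $S$, then $r$ and $k$ lie in a common child. That child uses fresh samples, so the induction hypothesis gives the same conditional bound.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider \eqref{eq:sys} with arbitrary $m$, $T$ and $A_k$, and with independent log-concave initial state and noise. Let $K\ge1$ and $\epsilon\in(0,1]$. Take any closed-loop policy with at most $K$ measurements in expectation at each step, and any estimator. Then there is a randomized open-loop schedule that always takes at most $CK/\epsilon^3$ measurements per step and satisfies
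\[
\E P_{k|k}\preceq(1+\epsilon)M_k,\qquad k=1,\dots,T .
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:smooth} with $\delta=\epsilon/100$ to an independent run. Then apply Proposition~\ref{p:round} with $K'=24000K/\delta^2$ and $\gamma=\epsilon/15$, and convert $(\tilde E_k)$ into a schedule by Proposition~\ref{p:flag}. The budget is $\lceil2560K'/\gamma\rceil\le CK/\epsilon^3$. The rows of $G_k$ lie in $\X_{(0,k]}$, so by \eqref{eq:bayes},
\[
\E P_{k|k}\preceq G_k\E[\Pi_{\tilde E_k^\perp}]G_k^\top
\preceq\frac{1+20\delta}{(1-3\gamma)(1-\delta)}\,G_k\E[\Sigma_k]G_k^\top
\preceq(1+\epsilon/4)^2M_k .
\]
Finally, $(1+\epsilon/4)^2\le1+\epsilon$.
\end{proof}

Choosing a realization whose cost is at most the average gives a deterministic comparison.

\begin{corollary}\label{cor:sand}
Under the assumptions of Theorem~\ref{thm:main}, for all weights $W_k\succeq0$ and all integers $K\ge1$,
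\[
\frac1{1+\epsilon}\,J_{\rm ol}\big(\lceil CK/\epsilon^3\rceil\big)\le J_{\rm cl}(K)\le J_{\rm ol}(K).
\]
\end{corollary}

\textit{Remark 2:} The two outer terms are the same for all noise laws with the given covariances. Up to a constant factor in the budget and a factor $1+\epsilon$ in the error, every system with independent log-concave noise therefore has the same trade-off between bandwidth and accuracy as its Gaussian counterpart.

\textit{Remark 3:} We have not optimized the constant, and the proof gives $C=10^{13}$. Theorem~\ref{thm:main} is a statement about scaling. Theorem~\ref{thm:total} is the one to use for numerical bounds.

\subsection{Computing a schedule}
The schedule of Theorem~\ref{thm:main} is built from a policy and its posterior covariances, which may be hard to obtain. With a logarithmically larger budget, neither is needed.

Let $\Gamma$ be the block lower triangular matrix whose $k$th block row is $W_k^{1/2}G_k$. We partition the index pairs $(k,r)$ with $r\le k$ into \emph{tiles} $J'\times J$, using the standard partition for hierarchical matrices \cite{hackbusch}. A related use of rectangle partitions in low-rank approximation appears in \cite{musco}.
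\begin{itemize}
\item A pair with $k-r\le1$ is a tile of size $b=1$. Its window is $\{k\}$.
\item For any other pair, let $b$ be the largest power of two for which the dyadic intervals $J'\ni k$ and $J\ni r$ of length $b$ are neither equal nor adjacent. The tile is $J'\times J$, truncated at $T$, and has size $b$. Its window is the dyadic interval of length $b$ that follows $J$.
\end{itemize}
Here dyadic intervals have the form $(ib,(i+1)b]$. In each tile, $J\cup J'$ lies within $4b$ consecutive steps.

\begin{algorithm}[t]
\caption{Open-Loop Scheduling by Hierarchical SVD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A_k$, $Q_k$, $\Sigma_x$, $W_k$, and an integer $L\ge1$.
\FOR{each tile $J'\times J$, of size $b$}
\STATE Compute the top $\min\{4Lb,\mathrm{rank}\,\Gamma_{J',J}\}$ right singular vectors of $\Gamma_{J',J}$.
\STATE Make each of them, viewed in $\X_J$, a job with the window of the tile.
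\ENDFOR
\STATE Assign the jobs to steps in their windows by bipartite matching, minimizing the largest number per step.
\RETURN the schedule that Proposition~\ref{p:flag} gives for the resulting flag.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} uses $O(T)$ singular value decompositions and a number of other operations polynomial in $m$ and $T$. Its schedule takes $O(L\log(2+m/L))$ measurements per step and has weighted MSE at most $J_{\rm ol}(L)$. In particular, for $L=\lceil CK\rceil$ its weighted MSE is at most $2J_{\rm cl}(K)$, simultaneously for all independent log-concave laws with the given covariances.
\end{theorem}
\begin{proof}
There are $O(T)$ tiles, which gives the operation count. The noise in $J$ affects later states only through the state at the last step of $J$, so $\mathrm{rank}\,\Gamma_{J',J}\le m$. Spread each job evenly over its window. A step lies in the windows of at most two tiles of the first kind, and of at most two tiles of the second kind for each $b$. Its fractional load is at most
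\[
8L+\sum_{b=1,2,4,\dots}2\min\{4L,m/b\}=O(L\log(2+m/L)).
\]
Hall's theorem gives the stated budget.

Take any deterministic schedule with $L$ measurements per step, and let $(E_k)$ be the flag of the functionals of $\xi$ that it measures. Its cost is $\|\Gamma-\Gamma'\|_F^2$, where $\Gamma'$ has block rows $W_k^{1/2}G_k\Pi_{E_k}$. On a tile with $J=(s,s+b]$, the rows of $\Gamma'_{J',J}$ lie in $\Pi_JE_{\min\{s+4b,T\}}$. This space has dimension at most $4Lb$, because $\Pi_JE_s=\{0\}$.

By the Eckart--Young theorem, the matrix $\Gamma''$ formed from the truncated singular value decompositions of the tiles satisfies $\|\Gamma-\Gamma''\|_F\le\|\Gamma-\Gamma'\|_F$. The rows in the $k$th block of $\Gamma''$ lie in the span of the jobs due by step $k$. By Proposition~\ref{p:flag}, the returned schedule costs at most $\|\Gamma-\Gamma''\|_F^2$, and hence at most $J_{\rm ol}(L)$. The last claim is Corollary~\ref{cor:sand} with $\epsilon=1$.
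\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The budget and the choice of directions}
Let $T=1$ and let $x$ be uniform on $[-1,1]^d$. Take $d-1$ measurements that span the orthogonal complement of the all-ones vector $\mathbf 1$. Let $\mu=(\max_ix_i+\min_ix_i)/2$. The estimate $\hat x=x-\mu\mathbf 1$ depends only on the differences of the coordinates, so it is a function of the readings. The variance of the midrange of a uniform sample gives
\[
\E\|x-\hat x\|^2=d\,\E\mu^2=\frac{2d}{(d+1)(d+2)}<\frac2d .
\]
Every linear estimate from $d-1$ measurements has error at least $1/3$. With equal budgets, the ratio $J_{\rm ol}/J_{\rm cl}$ is thus unbounded. Moreover, a schedule confined to these $d-1$ sensors has Kalman error at least $1/3$ whatever its budget. So Theorems~\ref{thm:total} and~\ref{thm:main} would be false if the schedule had to use the same sensors as the policy.

\subsection{Log-concavity}
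Let $T=1$ and let $x$ be uniform on the $2m$ signed coordinate vectors. The single measurement $h=(1,2,\dots,m)$ determines $x$. The Kalman filter with $L<m$ measurements has error at least $1-L/m$. Hence no dimension-free bound holds for general laws.

\subsection{Independence over time}
Take $p$ independent copies of the uniform law on $[-1,1]^d$, and let $m=p$ and $A_k=0$. During the first $p(d-1)$ steps, let the first state coordinate display the coordinates of these copies in an orthonormal basis of $\mathbf 1^\perp$, one per step. The other state coordinates are zero. At the last step, let the state be the $p$ coordinates along $\mathbf 1/\sqrt d$.

The noise vectors are uncorrelated and jointly log-concave. With one measurement per step, the midrange estimator has final error below $2p/d$. Any Kalman schedule with $L$ measurements per step has final error at least $(p-L)/3$. For $p=2L$ the ratio exceeds $d/12$. So Theorem~\ref{thm:main} does not follow from log-concavity of the whole trajectory alone.

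\section{Conclusion}\label{sec:concl}
For linear systems with independent log-concave initial state and noise, feedback in the choice of measurements and nonlinear filtering are together worth at most a constant factor in the number of freely designed, noiseless measurements per step, up to a fixed factor $1+\epsilon$ in the error. The constant does not depend on the dimension, the horizon or the dynamics.

We do not know whether the logarithmic factor in Theorem~\ref{thm:alg} can be removed by a polynomial-time algorithm. The best constant and the best dependence on $\epsilon$ in Theorem~\ref{thm:main} also remain open, as does an extension to nonlinear dynamics.

\appendices

\section{Proof of Proposition~\ref{p:flag}}\label{pf:flag}
Let $R_k=G_k\Pi_{E_k^\perp}G_k^\top$ and $R_k^-=G_k\Pi_{E_{k-1}^\perp}G_k^\top$. By causality, $R_1^-=\Sigma_x$ and $R_{k+1}^-=A_kR_kA_k^\top+Q_k$. The Kalman update $\mathcal U_H$ for a noiseless measurement matrix $H$ satisfies
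\[
u^\top\mathcal U_H(P)u=\min_z\,(u-H^\top z)^\top P(u-H^\top z),
\]
so it is monotone in $P$.

The matrix $R_k^--R_k$ lies between $0$ and $R_k^-$ and has rank at most $\dim E_k-\dim E_{k-1}$. Write it as $(R_k^-)^{1/2}Z(R_k^-)^{1/2}$, where $0\preceq Z\preceq\Id$ has the same rank and its range lies in that of $R_k^-$. Choose $H_k$ with $\mathrm{rank}\,Z$ rows so that $(R_k^-)^{1/2}H_k^\top$ has the same range as $Z$. Then
\[
\mathcal U_{H_k}(R_k^-)=(R_k^-)^{1/2}\big(\Id-\Pi_{\mathrm{range}\,Z}\big)(R_k^-)^{1/2}\preceq R_k .
\]
Monotonicity and induction give $P_{k|k}\preceq R_k$.

\section{Proof of Lemma~\ref{lem:one}}\label{pf:one}
Let $\tau$ be the supremum of $\|\E[U_1UU^\top]\|_F^2$ over isotropic log-concave vectors $U$ in all dimensions. Lemma~\ref{lem:letwin} and the Cauchy--Schwarz inequality give $\tau\le8$, as noted in \cite{letwin}. Let $X$ have a log-concave density and covariance $\Sigma$, and put $\bar X=X-\E X$. By whitening, for every linear functional $Z$ of $X$ and every symmetric $M$,
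\begin{equation}\label{eq:third}
\Cov(Z,\bar X^\top M\bar X)^2\le\tau\Var(Z)\Tr\big((M\Sigma)^2\big).
\end{equation}

\emph{Step 1: the bound improves under a Gaussian factor.} Suppose that $X$ has density $e^{-\theta x_1^2/2}f(x)$, with $\theta>0$ and $f$ log-concave. Put
\[
a=\Sigma_{11},\qquad S=\E[\bar X_1\bar X\bar X^\top],\qquad \beta=\Tr\big((\Sigma^{-1}S)^2\big).
\]
We claim that
\begin{equation}\label{eq:deficit}
\beta\le\tau(a-\theta a^2).
\end{equation}
The proof is a tensor-power argument. It replaces the Gaussian factor by a sum of many variables that nearly attain $\tau$.

Rescaling $x_1$ by $\sqrt\theta$ multiplies both $a$ and $\beta$ by $\theta$, so we may take $\theta=1$. By truncation and dominated convergence, we may assume that $f$ has compact support. Then $f$ is bounded and almost everywhere continuous.

Let $U$ be isotropic with log-concave density $p$. Put $S_0=\E[U_1UU^\top]$ and $\tau_0=\|S_0\|_F^2$. For variables $U^1,\dots,U^N$ define
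\[
Y_N=N^{-1/2}\sum_iU^i,\qquad Z_N=(Y_N)_1,\qquad
R_N=N^{-1/2}\sum_i\big(U^{i\top}S_0U^i-\Tr S_0\big).
\]
For large $N$, give $(U^1,\dots,U^N,x')$ the log-concave density proportional to $f(Z_N,x')\prod_ip(U^i)$.

Before the reweighting by $f$, the $U^i$ are independent and we may take $x'$ uniform on a large cube. Then $(Y_N,R_N,U^1)$ converges in law, with all moments bounded, to $(Y,R,U)$. Here $(Y,R)$ is centered Gaussian and independent of $U$, and $R-\tau_0Y_1$ is independent of $Y_1$. Since $f$ is bounded and almost everywhere continuous, moments also converge after the reweighting. Under the reweighted law, therefore:
\begin{itemize}
\item the moments of $X^N=(Z_N,x')$ converge to those of $X$;
\item $\Cov(Z_N,R_N)\to\tau_0a$ and $\Cov(U^1)\to\Id$;
\item $\Cov(Y_N)=O(1)$ and $\E U^1=N^{-1/2}\E Y_N=O(N^{-1/2})$.
\end{itemize}
By exchangeability, the covariance of $(U^1,\dots,U^N)$ is $(\Id-P)\otimes C_N+P\otimes\Cov(Y_N)$ for some matrix $C_N$, where $P=\mathbf 1\mathbf 1^\top/N$. The diagonal blocks show that $C_N\to\Id$. In particular, the covariance $\tilde\Sigma$ of $(U^1,\dots,U^N,x')$ has bounded operator norm.

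Apply \eqref{eq:third} to this large vector, with the functional $Z_N$ and the quadratic form
\[
q=\bar X^{N\top}\Sigma^{-1}S\Sigma^{-1}\bar X^N+aN^{-1/2}\sum_i\bar U^{i\top}S_0\bar U^i .
\]
Up to a constant, the second term equals $aR_N-2a(\E U^1)^\top S_0Y_N$. Hence $\Cov(Z_N,q)\to\beta+\tau_0a^2$.

Let $M'$ and $M''$ be the matrices of the two terms of $q$. Then $\Tr((M'\tilde\Sigma)^2)\to\beta$, and
\[
\Tr\big((M''\tilde\Sigma)^2\big)=\frac{a^2}N\Big[(N-1)\Tr\big((S_0C_N)^2\big)+\Tr\big((S_0\Cov Y_N)^2\big)\Big]\to\tau_0a^2 .
\]
The cross term $\Tr(M'\tilde\Sigma M''\tilde\Sigma)$ tends to zero, because $M'$ has bounded rank and norm while $M''$ has operator norm $O(N^{-1/2})$. In the limit, \eqref{eq:third} reads $(\beta+\tau_0a^2)^2\le\tau a(\beta+\tau_0a^2)$. Letting $\tau_0$ tend to $\tau$ proves \eqref{eq:deficit}.

\emph{Step 2: gradual observation.} Let $X$ be as in the lemma. Observe $\theta X_1+B_\theta$ for $\theta\ge0$, where $B$ is an independent standard Brownian motion. The posterior density at time $\theta$ has the form considered in Step 1. Denote its parameters by $\Sigma_\theta$, $a_\theta$, $S_\theta$ and $\beta_\theta$. The filtering equation, as in stochastic localization \cite{eldan}, gives
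\[
d\Sigma_\theta=S_\theta\,d\tilde B_\theta-\Sigma_\theta e_1e_1^\top\Sigma_\theta\,d\theta ,
\]
where $\tilde B$ is the innovation Brownian motion. By It\^o's formula,
\begin{align*}
d\log\det\Sigma_\theta&=\Tr(\Sigma_\theta^{-1}S_\theta)\,d\tilde B_\theta-(a_\theta+\beta_\theta/2)\,d\theta,\\
d(\theta a_\theta)&=\theta(S_\theta)_{11}\,d\tilde B_\theta+(a_\theta-\theta a_\theta^2)\,d\theta .
\end{align*}
Both stochastic integrals are martingales. Indeed, $(\Tr\Sigma_\theta^{-1}S_\theta)^2\le8d\,a_\theta$ and $(S_\theta)_{11}^2\le8a_\theta^3$, while $\E a_\theta^3\le\E X_1^6<\infty$.

Comparison with the best linear estimate gives $\E a_\theta\le1/(1+\theta)$. Together with \eqref{eq:deficit}, this yields
\[
-\E\log\det\Sigma_\theta\le\log(1+\theta)+\frac\tau2\,\theta\E a_\theta\le\log(1+\theta)+4 .
\]
Let $\Delta_\theta$ be the block of $\Sigma_\theta$ that corresponds to $X'$. We have $\det\Sigma_\theta\le a_\theta\det\Delta_\theta$, and $\E\log a_\theta\le-\log(1+\theta)$ by Jensen's inequality. So $\E\log\det\Delta_\theta\ge-4$.

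By martingale convergence, $\Delta_\theta\to\Cov(X'\mid X_1)$ almost surely and in $L^1$ as $\theta\to\infty$. Fatou's lemma, applied to the nonnegative variables $\Tr\Delta_\theta-(d-1)-\log\det\Delta_\theta$, completes the proof.

\section{Proof of Lemma~\ref{lem:lists}}\label{pf:lists}
Let $\Sigma$ be the current posterior covariance, with range $V$. For a subspace $F\subseteq V$, the shorted operator $\Sigma[F]$ (see \cite{anderson}) is given by
\begin{equation}\label{eq:short}
u^\top\Sigma[F]u=\max_{v\in F}\big(2u^\top v-v^\top\Sigma^\dagger v\big)=\min_{e\perp F}\,(u+e)^\top\Sigma(u+e).
\end{equation}
It is a Schur complement of $\Sigma$ and increases with $F$. On $F$, it is the inverse of the compression of $\Sigma^\dagger$ to $F$. Thus it equals $\sum_if_if_i^\top$ for any $\Sigma^\dagger$-orthonormal basis $(f_i)$ of $F$. Its determinant is always taken on $F$.

\emph{Step 1: one measurement.} Suppose that the policy has chosen $g$, and that $F\subseteq V\cap g^\perp$ is fixed before the reading arrives. Let $\Sigma^+$ be the covariance after the reading. We claim that, conditionally on the past,
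\begin{equation}\label{eq:onestep}
\E\Sigma^+[F]\preceq\Sigma[F],\qquad \E\log\det\Sigma^+[F]\ge\log\det\Sigma[F]-4 .
\end{equation}
If $g\perp V$, nothing changes. Otherwise, the first inequality follows from $\E\Sigma^+\preceq\Sigma$ and the minimum in \eqref{eq:short}.

The second concerns the ratio of the determinants of two quadratic forms on $F$. This ratio is invariant under linear changes of coordinates in $V$, so we may assume that $\Sigma$ is the identity on $V$. Let $\Delta$ be the compression of $\Sigma^+$ to the orthogonal complement of $F$ in $V\cap g^\perp$. The determinant of $\Sigma^+$ on $V\cap g^\perp$ equals $\det\Sigma^+[F]\cdot\det\Delta$. Its expected logarithm is at least $-4$ by Lemma~\ref{lem:one}, while $\E\log\det\Delta\le\log\det\E\Delta\le0$. This proves \eqref{eq:onestep}.

\emph{Step 2: the potential.} For orthogonal subspaces $O,F\subseteq V$, put
\[
\Psi(O,F)=\Tr\big(\Pi_F\Sigma[O\oplus F]\big)-\dim F-\log\det\Sigma[F].
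\]
This is nondecreasing in $O$. Also, $\Psi(\{0\},F)$ is the sum of $\psi$ over the eigenvalues of $\Sigma[F]$ on $F$. Hence $\Psi\ge0$.

Let $e\in F$ be a unit vector, $F'=F\cap e^\perp$ and $z=e^\top\Sigma[F]e$. Then $\det\Sigma[F]=z\det\Sigma[F']$. Monotonicity of the shorted operator gives $\Tr(\Pi_F\Sigma[O\oplus F])\ge\Tr(\Pi_{F'}\Sigma[O\oplus F'])+z$. Therefore
\begin{equation}\label{eq:drop}
\Psi(O,F)\ge\Psi(O,F')+\psi(z).
\end{equation}
So replacing $O$ and $F$ by their intersections with $g^\perp$ does not increase $\Psi$. By \eqref{eq:onestep}, the reading then increases $\Psi$ by at most $4$ in conditional expectation.

\emph{Step 3: part (a).} At the end of step $s$, set $F=\X_I$. Whenever the policy chooses $g$ at a step $k\in I$, add $\Pi_Ig$ to $\mathcal A_I$ with date $k$, and replace $F$ by $F\cap g^\perp$. At the end of step $k$, as long as $\Sigma[F]$ has a unit eigenvector $e\in F$ with eigenvalue below $1-\delta$, add $e$ with date $k$ and replace $F$ by $F\cap e^\perp$. Such choices can be made measurably.

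By induction, $F$ contains $\X_{(k,t]}$. By \eqref{eq:future}, $\Sigma[F]$ acts as the identity there, so each such $e$ lies in $\X_{(s,k]}$. When the removals stop, $F=F_{I,k}\subseteq V_k$, and all eigenvalues of $\Sigma_k[F]$ on $F$ are at least $1-\delta$. This is the stated norm bound.

The potential $\Psi(\{0\},F)$ starts at zero by \eqref{eq:future} and stays nonnegative. The readings add at most $4N_I$ to it in expectation. By \eqref{eq:drop}, each removed eigenvector subtracts at least $\psi(1-\delta)$. So at most $4N_I/\psi(1-\delta)$ eigenvectors are removed in expectation, which proves (a).

\emph{Step 4: part (b).} Keep the same process $F$. At the end of step $s$, set $O=V_s\cap\X_{(0,s]}$. Intersect $O$ with $g^\perp$ whenever the policy chooses $g$.

At the end of step $k$, after $F$ has been reduced, choose principal bases of $O$ and $F$ for the inner product $\langle\cdot,\cdot\rangle_k$. These are bases $(o_i)$ and $(f_i)$, each orthonormal for that inner product, with $\langle o_i,f_j\rangle_k=0$ for $i\ne j$ and $c_i=\langle o_i,f_i\rangle_k\in[0,1)$. As long as some $c_i$ exceeds $\eta$, replace $O$ by the span $O'$ of its other basis vectors. Add to $\mathcal B_I(\eta)$, with date $k$, a nonzero vector of $O$ that is orthogonal to $O'$ in the Euclidean sense.

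When the removals stop, $O$ consists of the vectors of $V_k\cap\X_{(0,s]}$ orthogonal to the members added so far, and all $c_i$ are at most $\eta$. This is the stated correlation bound.

It remains to count the removals. The pair $(o_i,f_i)$ contributes
\[
\frac{o_io_i^\top+f_if_i^\top-c_i(o_if_i^\top+f_io_i^\top)}{1-c_i^2}
\]
to $\Sigma_k[O\oplus F]$. After the removal its contribution is $f_if_i^\top$. Since $\Pi_Fo_i=0$, the potential falls by $c_i^2\|f_i\|^2/(1-c_i^2)$. Part (a) gives $\|f_i\|^2\ge1-\delta\ge1/2$, so the fall is at least $\eta^2/2$.

The potential $\Psi(O,F)$ starts at zero by \eqref{eq:future} and stays nonnegative. The readings add at most $4N_I$ in expectation, and no other operation increases it. Hence the expected number of removals is at most $8N_I/\eta^2$.

\section{Proof of Lemma~\ref{lem:tree}}\label{pf:tree}
Consider the cuts $c$ for which some interval $(c,c']$ has load above $L(c'-c)$. Take the leftmost such cut and a corresponding interval. Discard the cuts $c,\dots,c'-1$, and repeat. The chosen intervals are disjoint, so at most $\ell(I)/L$ cuts are discarded. The same argument applies to intervals $(c',c]$. This proves the first claim.

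\emph{Part (a).} A node with $|I|\ge16$ has at least $(|I|-3)/2$ pairs of consecutive middle cuts. Each omitted cut spoils at most two pairs. So the node owns at least $(|I|-3)/2-|I|/8\ge|I|/4$ steps, and its children have total length at most $3|I|/4$. Iterating gives the first bound. For the second, sum the geometric series below each maximal node contained in $D$; these nodes are disjoint.

\emph{Part (b).} Each step has exactly one owner. Its load there is at most $16L$ if the owner is a leaf, and at most $L$ otherwise, by calmness. Prompt windows therefore contribute at most $16L|D|$.

Consider the early windows in $D$ that come from dates in a child $J=(s',t']$. They exist only if $s'+1\in D$ and $s'$ is a calm middle cut of the parent. Their total weight is then at most $L\min\{|J|,|D|\}$.

The nodes $J$ of this kind with $|J|\le|D|$ lie in an interval of length $2|D|$. By (a), they contribute at most $8L|D|$. Those with $|J|>|D|$ all contain the last step of $D$, so they form a chain. Each starts at a middle cut of a parent longer than $|D|$. Their left endpoints are therefore more than $|D|/4$ apart, and there are at most four of them. Early windows thus contribute at most $12L|D|$.

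Reversing time gives the same bound for late windows. The total is at most $40L|D|$.

\emph{Part (c).} Let $d\le k$ be the date of $a$. If $d>s_{i+1}$, then $i<p$ and $d\in I_{i+1}$. Since $s_{i+1}>s_i$, the vector $\Pi_{(0,s_{i+1}]}a$ is an early job, due at $d$.

If $d\le s_{i+1}$, then $\Pi_{(0,s_{i+1}]}a=a$. Either $I_i$ owns $d$, or $d$ lies in a child of $I_i$ that ends before step $k$. In the first case $a$ is a prompt job, and in the second it is a late job. In both cases it is due by step $k$.

\end{document}
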